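\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The frequency range of short-time expansions of\\ characteristic functions under rough volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
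Chong and Todorov expanded the conditional characteristic function of a normalized return over a short horizon $T$ under rough volatility, for bounded frequencies $u$. We determine how fast $u$ may grow before the expansion fails in relative terms. Our volatility is a function $f$ of a Riemann--Liouville fractional Brownian motion with Hurst parameter $H<\frac12$ and leverage $0<|\rho|<1$, and the price may have independent L\'evy jumps. Let $f\in C^\beta$ with $\beta\ge2$, and write $\rho^2\sigma_t^2u^2=\theta(H+\frac12)^2\log(1/T)$. Then the second-order expansion keeps its accuracy for $\theta<\beta-2$. With exact characteristic functions, the two-tenor estimator of $H$ is consistent for $\theta<\beta-1$ if there are no jumps, and the spot variance estimator is consistent for $\theta<\beta$. Weierstrass functions show that all three constants are sharp. If $f$ is Gevrey of order $q\ge1$, the logarithmic expansion extends to $u$ of order $T^{-H/(2q-1)}$, and for $q>1$ this order cannot be improved. If instead the volatility of volatility is a bounded $H$-H\"older process and $f\in C_b^2$, the sharp limit for estimating spot variance is $\sigma_t^2u^2=4H\log(1/T)$, even for analytic $f$.
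\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the conditional characteristic function
\begin{equation}\label{eq:L}
\cL_{t,T}(u)=\E_t\bigl[e^{iu(x_{t+T}-x_t)/\sqrt T}\bigr],\qquad u\in\R,
\end{equation}
of a log-price $x$ whose volatility $\sigma_t=f(v_t)$ is driven by a rough process $v$ with Hurst parameter $H\in(0,\frac12)$. Here $\E_t$ is the risk-neutral expectation given the information at time $t$, so \eqref{eq:L} is the value of a portfolio of options with tenor $T$.

For fixed $u$, we have $\cL_{t,T}(u)\to e^{-\sigma_t^2u^2/2}$ as $T\to0$. This limit underlies the option-based volatility estimator of \cite{T19}. Higher-order terms were found by \cite{T21} for semimartingale volatility and by Chong and Todorov \cite{CT} for rough volatility. The expansion in \cite{CT} requires $f\in C^2$, has a remainder $o_p(T^{2H})$ and is uniform on compact sets of frequencies. Its leading imaginary term, of order $u^3T^H$, yields estimators of $H$.

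We ask how far the restriction to compact sets can be relaxed. Large frequencies are useful because they suppress jumps relative to the diffusive part. For example, the rate-optimal volatility estimator for L\'evy processes in \cite{JR} uses a normalized frequency of order $\sqrt{\log(1/T)}$. Estimators are built from $\log\cL_{t,T}(u)$, so what matters is the \emph{relative} error of the expansion. This error is delicate, since $\cL_{t,T}(u)$ decays rapidly in $u$.

For a Gaussian factor $v$ with leverage $0<|\rho|<1$, the answer depends on the smoothness of $f$. If $f\in C^\beta$, the right parameter is
\[
\theta=\frac{\rho^2\sigma_t^2u^2}{(H+\frac12)^2\log(1/T)}.
\]
Up to an explicit value of $\theta$ larger than $\beta$, the limited smoothness of $f$ causes a relative error $O_p(T^{H(\beta-\theta)})$. Thus each unit of $\theta$ uses up one derivative of $f$. A Weierstrass function attains this bound up to a logarithm when $\theta\ge\beta-2$, at any given date and along an explicit sequence of tenors. If $f$ is Gevrey of order $q$, the range grows to $T^{-H/(2q-1)}$, which is again sharp for $q>1$. Both results depend on the volatility of volatility being constant. If it is only $H$-H\"older, the first-order approximation holds for $\sigma_t^2u^2\le\lambda\log(1/T)$ when $\lambda<4H$ and can fail when $\lambda>4H$. All our counterexamples satisfy the assumptions of the expansion in \cite{CT}.

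The obstruction is a resonance. A Fourier mode of $f$ cancels part of the oscillation in \eqref{eq:L}, namely the part of the return that can be predicted from one value of $v$. The main difficulty is to show that several modes, acting at different times, do no more harm than one. We deduce this from the positivity of the coefficients in a regression of a Brownian motion on values of its fractional integral.

As an application, we find the frequencies at which the spot variance estimator and the two-tenor estimator of $H$ lose consistency. In our example, the latter converges to $\beta H$ along a sequence of tenors just beyond the threshold. In the other direction, if $f$ is analytic and characteristic functions are known exactly, large frequencies make this estimator robust to independent L\'evy jumps of any activity $r<2$. The jump-robust estimator of \cite{CT} differences across four tenors instead.

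We know of no earlier sharp frequency range for a non-affine rough volatility model. In the affine rough Heston model, the characteristic function is given by a fractional Riccati equation \cite{ER}. The cumulant expansions of \cite{FGR} are general but concern frequencies near zero at a fixed horizon. The large and moderate deviation results of \cite{BFGHS,FZ,FGP} reach the scale $T^{-H}$ without analyticity of $f$. They deal with positive integrands, however, and our examples show that the Fourier transform behaves differently. Relative bounds on growing frequency ranges appear in \cite{FMN} as zones of control, and the exponent $1/(2q-1)$ is familiar from the method of cumulants \cite{SS}. Our proof for smooth $f$ borrows the change of measure of \cite{CW} and the stationary phase method on Wiener space \cite{BA,MT}.

Section~\ref{sec:setup} describes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:appl} applies them to estimation. Sections~\ref{sec:pf1}--\ref{sec:pf4} contain the proofs. Three Gaussian lemmas are proved in the Appendix.

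\section{Setup and assumptions}\label{sec:setup}

Let $W$ and $\widetilde W$ be Brownian motions and $J$ a L\'evy process, all independent under $\Q$, and let $(\cF_t)$ be the filtration they generate. Put
\[
\alpha=H+\tfrac12,\qquad k(s)=\frac{s^{\alpha-1}}{\Gamma(\alpha)}\mathbf 1_{\{s>0\}},\qquad B=\rho W+\sqrt{1-\rho^2}\,\widetilde W .
\]
The model is
\begin{equation}\label{eq:model}
x_t=x_0-\frac12\int_0^t\sigma_s^2\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad
\sigma_t=f(v_t),\qquad v_t=\int_0^tk(t-s)\eta_s\,dB_s .
\end{equation}
The date $t\ge0$ is fixed, and limits are taken as $T\to0$.

\begin{assumption}\label{ass:A}
We have $0<H<\frac12$ and $0<|\rho|<1$, and:
\begin{enumerate}
\item $f:\R\to(0,\infty)$ is of class $C^2$;
\item $\E[e^{i\xi J_1}]=e^{\psi(\xi)}$, where $|\psi(\xi)|\le C(1+|\xi|^r)$ for some $r\in[1,2)$;
\item $\eta$ is bounded and predictable in the filtration of $(W,\widetilde W)$, and $\E[(\eta_{t+s}-\eta_t)^2]\le Cs^{2H}$ for $s\in[0,1]$.
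\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:B}
We have $\eta\equiv1$.
\end{assumption}

Part 2 of Assumption~\ref{ass:A} holds if $J$ has no Gaussian part and its L\'evy measure integrates $|y|^r\wedge1$. Under Assumption~\ref{ass:B}, the continuous part of $x$ is the model of \cite{BFGHS}, and an exponential $f$ gives log-normal rough volatility. The setting is narrower than that of \cite{CT}, which also allows volatility jumps and time-varying jump sizes.

We measure smoothness in two ways. For $\beta\ge2$, we write $f\in C^\beta$ if $f$ has $\lfloor\beta\rfloor$ continuous derivatives and, for noninteger $\beta$, the last one is locally H\"older of order $\beta-\lfloor\beta\rfloor$. For $q\ge1$, we call $f$ \emph{Gevrey of order $q$} if every compact set admits a constant $A$ such that $|f^{(n)}|\le A^{n+1}(n!)^q$ on that set for all $n\ge0$. The case $q=1$ is that of real analytic functions.

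\section{The frequency range of the expansion}\label{sec:main}

We first write the expansion in exponential form. For $s,s'\in[0,1]$, let
\begin{gather*}
\kappa_s=\frac{s^\alpha}{\Gamma(\alpha+1)},\qquad G(s,s')=\int_0^{s\wedge s'}k(s-y)k(s'-y)\,dy,\\
m_s=T^{-H}\int_0^t\bigl(k(t+sT-y)-k(t-y)\bigr)\eta_y\,dB_y .
\end{gather*}
Thus $m$ is the rescaled forward curve of $v$, and $m=0$ if $t=0$. With $\sigma=\sigma_t$, $f_j=f^{(j)}(v_t)$ and $m^z=m+z\rho\sigma\kappa$, define the polynomial
\begin{equation}\label{eq:Lambda}
\begin{split}
\Lambda(z)&=\frac{\sigma^2}{2}(z^2-z\sqrt T)+T^Hz^2\sigma f_1\int_0^1m^z_s\,ds\\
&\quad+\frac{T^{2H}z^2}{2}\int_0^1\Bigl\{2z\rho\sigma f_1^2(k*m^z)_s+(f_1^2+\sigma f_2)\bigl[(m_s^z)^2+G(s,s)\bigr]+z^2\sigma^2f_1^2\kappa_s^2\Bigr\}ds,
\end{split}
\end{equation}
where $(k*y)_s=\int_0^sk(s-s')y_{s'}ds'$. We study the ratio of the characteristic function to its approximation,
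\begin{equation}\label{eq:Q}
Q_{t,T}(u)=\cL_{t,T}(u)\exp\bigl(-T\psi(u/\sqrt T)-\Lambda(iu)\bigr).
\end{equation}
Under Assumption~\ref{ass:B}, the expansion in \cite[Theorem 3.1]{CT} takes the form $Q_{t,T}(u)=1+o_p(T^{2H})$, locally uniformly in $u$, subject to the following correction. Our proofs do not use that theorem.

\begin{remark}
The coefficient of $u^4T^{2H}$ in $\Lambda(iu)$ is
\[
\frac{\rho^2\sigma^2f_1^2}{\Gamma(2H+3)}+\frac{\sigma^2[(1+\rho^2)f_1^2+\rho^2\sigma f_2]}{4(H+1)\Gamma(H+\frac32)^2}.
\]
The term $C_2(u)_t$ in the arXiv version of \cite{CT} has $1$ in place of $1+\rho^2$. As a check, take the limiting case $H=\frac12$, $\rho=1$, $f(v)=1+v$ and $t=0$, without drift. The normalized return then has the law of $W_1+\frac12\sqrt T(W_1^2-1)$, and its explicit characteristic function gives the coefficient $\frac12$ rather than $\frac13$. The estimators of $H$ in \cite{CT} do not involve this coefficient.
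\end{remark}

Throughout, $\bar u=1+|u|$, logarithms and arguments are continued from $u=0$, and
\begin{equation}\label{eq:gamma}
\gamma=\frac{\kappa_1^2}{G(1,1)}=\frac{2H}{(H+\frac12)^2}\in(0,1).
\end{equation}
The number $\gamma\rho^2$ is the squared correlation between $W_T$ and $v_T$ when $\eta\equiv1$. We state the results in order of decreasing regularity.

\begin{theorem}\label{thm:gevrey}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold.
\begin{enumerate}
\item[(a)] Let $f$ be Gevrey of order $q\ge1$. There is an $\cF_t$-measurable $c_t>0$ such that, with probability tending to one, $\cL_{t,T}$ has no zero in $\{|u|\le c_tT^{-H/(2q-1)}\}$. Uniformly on this set,
\begin{equation}\label{eq:gevrey}
\log Q_{t,T}(u)=O_p\bigl(T^{3H}\bar u^5+T^{H+1/2}\bar u^2\bigr).
\end{equation}
\item[(b)] Let $q>1$, and let $u_T$ be deterministic with $u_TT^{H/(2q-1)}\to\infty$ and $u_TT^H\to0$. There is a bounded $f$, Gevrey of order $q$ with bounded derivatives, such that $f(0)=1$, $f'(0)\ne0$ and
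\[
\limsup_{T\to0}\,u_T^{-2}\log|Q_{0,T}(u_T)|\ge\tfrac12\gamma\rho^2 .
\]
\end{enumerate}
\end{theorem}

The bound \eqref{eq:gevrey} would give the limit $0$ in part (b). So beyond the range in part (a), even the leading term $-\frac12\sigma^2u^2$ of the logarithm can be wrong. The proof shows that this happens for generic $f$ in the sense of Baire. For $q=1$, the range extends to the scale $T^{-H}$, at which the terms $u^2$, $T^Hu^3$ and $T^{2H}u^4$ all have the same size.

For finite smoothness, set
\begin{equation}\label{eq:utheta}
u_T(\theta)=\frac{H+\frac12}{|\rho|\sigma_t}\sqrt{\theta\log(1/T)},\qquad \bar\theta=\beta\,\frac{1+6H}{1-2H}>\beta .
\end{equation}
Given $b>1$, define the positive $C^\beta$ function $f_{\beta,b}$ and the tenors $T_n\in(0,1)$ by
\begin{equation}\label{eq:weier}
f_{\beta,b}(v)=2+\sum_{j\ge1}j^{-2}b^{-j\beta}\sin(b^jv),\qquad
b^nT_n^H=2H\Gamma(\alpha)\sqrt{\theta\log(1/T_n)} .
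\end{equation}
Note that $T_n\to0$ and $n\asymp\log(1/T_n)$.

\begin{theorem}\label{thm:holder}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold, and let $\beta\ge2$ and $0<\theta<\bar\theta$.
\begin{enumerate}
\item[(a)] If $f\in C^\beta$, then
\[
\sup_{|u|\le u_T(\theta)}|Q_{t,T}(u)-1|=O_p\Bigl(T^{H(\beta-\theta)}+T^{(3H)\wedge(H+1/2)}\log^{5/2}(1/T)\Bigr).
\]
\item[(b)] If $f=f_{\beta,b}$ and $\theta\ge\beta-2$, then
\[
\bigl|Q_{t,T_n}(u_{T_n}(\theta))-1\bigr|=\frac{1+o_p(1)}{\gamma\rho^2\sigma_t}\,n^{-2}b^{-n\beta}T_n^{-H\theta},
\]
which is of exact order $T_n^{H(\beta-\theta)}\log^{-2-\beta/2}(1/T_n)$.
\end{enumerate}
\end{theorem}

Hence the relative error is $o_p(T^{2H})$ for $\theta<\beta-2$ and need not be for $\theta>\beta-2$. Under the hypothesis $f\in C^2$ of \cite{CT}, no positive multiple of $\sqrt{\log(1/T)}$ is admissible at this accuracy. The relative error tends to zero for $\theta<\beta$ and can diverge for $\theta>\beta$.

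Part (a) is stronger than what an absolute error bound can give. Taylor's formula for $f$ leaves an absolute error of order $|u|T^{\beta H}$. After division by $e^{-\sigma^2u^2/2}$, this is small only for $\theta<\gamma\rho^2\beta$. The true range of $u^2$ is larger by the factor $1/(\gamma\rho^2)$, which diverges as $H\to0$. The next result shows that this gain disappears without Assumption~\ref{ass:B}.

\begin{theorem}\label{thm:stoch}
Suppose that Assumption~\ref{ass:A} holds, and let $u_T=\sigma_t^{-1}\sqrt{\lambda\log(1/T)}$ with $\lambda>0$.
\begin{enumerate}
\item[(a)] If $f$, $f'$ and $f''$ are bounded and $\lambda<4H$, then uniformly in $|u|\le u_T$,
\[
\cL_{t,T}(u)=e^{T\psi(u/\sqrt T)-\sigma_t^2u^2/2}\,(1+o_p(1)).
\]
\item[(b)] Let $\lambda>4H$, $t=0$, $J=0$ and $f=2+\sin$. There is a positive process $\eta$, H\"older in $L^2$ of an order larger than $H$, such that $\liminf_{T\to0}\bigl(-2u_T^{-2}\log|\cL_{0,T}(u_T)|\bigr)<\sigma_0^2$.
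\end{enumerate}
\end{theorem}

With $J=0$, the models in all three parts (b) satisfy Assumptions A and B of \cite{CT}. In the last one, $\eta$ enters through the unspecified remainder that \cite{CT} allows in the volatility of volatility.

\section{Application: Estimation at growing frequencies}\label{sec:appl}

Fix $\tau>1$ and consider
\[
V_{t,T}(u)=-\frac2{u^2}\log|\cL_{t,T}(u)|,\qquad
H_{t,T}(u)=\frac1{\log\tau}\log\biggl|\frac{\arg\cL_{t,\tau T}(u)}{\arg\cL_{t,T}(u)}\biggr| .
\]
The first is the spot variance estimator of \cite{T19}. The second is the two-tenor estimator of \cite{CT} at a single frequency, without its asymptotically negligible drift correction. We evaluate both at the exact characteristic function. The failures below are therefore biases, which more accurate option data would not remove.

\subsection{Finite smoothness}

\begin{corollary}\label{cor:holder}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold with $f\in C^\beta$, $\beta\ge2$, and let $\theta>0$.
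\begin{enumerate}
\item[(a)] If $\theta<\beta$, then $V_{t,T}(u_T(\theta))\to\sigma_t^2$ in probability. If $\beta<\theta<\bar\theta$, then
\[
V_{t,T}(u_T(\theta))\ge\sigma_t^2\Bigl[1-\gamma\rho^2\Bigl(1-\frac\beta\theta\Bigr)\Bigr]+o_p(1),
\]
with equality for $f=f_{\beta,b}$ along $T=T_n$.
\item[(b)] Let $J=0$. If $\theta<\beta-1$, then $H_{t,T}(u_T(\theta))\to H$ in probability on $\{f'(v_t)\neq0\}$. If $\beta-1<\theta<\beta$ and $f=f_{\beta,b}$ with $b=\tau^H$, then $f'(0)>0$ but
\[
H_{0,T_n}(u_{T_n}(\theta))\to\beta H .
\]
\end{enumerate}
\end{corollary}

Values of $\theta$ of this size arise from ordinary tuning rules. Take $H=0.1$, $\rho=-0.9$ and $T=1/252$, as in the simulations of \cite{CT}. The frequency at which $e^{-\sigma^2u^2/2}$ falls to their cutoff $0.25$ has $\theta\approx1.1$.

\subsection{Smooth volatility functions and jumps}

At a fixed frequency, jumps can contribute $T^{1-r/2}$ to the argument of $\cL_{t,T}$. This hides the term of order $T^H$ if $r>2-2H$; see \cite{CT}, and \cite{BV} for the corresponding competition in the implied volatility skew. A growing frequency can reverse the ranking.

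\begin{corollary}\label{cor:gevrey}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold, that $f$ is Gevrey of order $q$, and that $0\le a<H/(2q-1)$. Then, on $\{f'(v_t)\ne0\}$,
\[
H_{t,T}(T^{-a})=H+O_p\bigl(T^H+T^{2(H-a)}+T^{1-r/2-H+(3-r)a}\bigr).
\]
If $f$ is analytic, then for every $r<2$ the estimator is consistent when $a$ is close enough to $H$.
\end{corollary}

This is a statement about identification rather than a practical procedure, since $\cL_{t,T}(T^{-a})$ is exponentially small in $T^{-2a}$.

\section{Proof of Theorem~\ref{thm:gevrey}}\label{sec:pf1}

We begin with a rescaling that is used in all the proofs. Write $\eps=T^H$, $\ell=\log(1/T)$ and $\omega=z^2-z\sqrt T$. Let $\|\cdot\|$ be the supremum norm on $[0,1]$ and $\|\cdot\|_p$ the $L^p(\Q)$-norm. From now on, $W$ and $B$ denote the rescaled increments $T^{-1/2}(W_{t+sT}-W_t)$ and $T^{-1/2}(B_{t+sT}-B_t)$ for $s\in[0,1]$. The process $Z_s=\int_0^sk(s-s')dB_{s'}$ has covariance $G$, and $\E[Z_sB_1]=\kappa_s$.

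Under Assumption~\ref{ass:B}, we have $\cL_{t,T}(u)=e^{T\psi(u/\sqrt T)}\Phi(iu)$, where
\begin{equation}\label{eq:Phi}
\Phi(z)=\E[e^{zX}],\qquad X=\int_0^1F_s\,dW_s-\frac{\sqrt T}2\int_0^1F_s^2\,ds,\qquad F_s=f\bigl(v+\eps(m_s+Z_s)\bigr),
\end{equation}
and $v=v_t$ and $m$ are held fixed in the expectation.

For any bounded $\eta$, the Burkholder--Davis--Gundy (BDG) inequality gives $\|m_s-m_{s'}\|_p\le C_p|s-s'|^H$ uniformly in $T$, and $m_0=0$. On $[\frac12,1]$, the first two derivatives of $m$ are bounded in $L^2(\Q)$, because $k',k''\in L^2(\frac12,\infty)$. By Kolmogorov's criterion and Sobolev's inequality, $\|m\|+\sup_{[1/2,1]}|m'|=O_p(1)$. It therefore suffices to prove deterministic estimates for \eqref{eq:Phi} that are uniform over $v$ in compact sets and over continuous $m$ with
\begin{equation}\label{eq:M}
\|m\|+\sup_{s\in[1/2,1]}|m_s'|\le M .
\end{equation}
By Fernique's theorem, $\Q(\|Z\|>y)\le Ce^{-cy^2}$. Changing $f$ outside $[v-1,v+1]$ thus changes $\Phi(iu)$, for real $u$ and small $T$, by at most
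\begin{equation}\label{eq:local}
2\,\Q(\eps\|m+Z\|>1)\le Ce^{-c/\eps^2}.
\end{equation}

Let $\cE=e^{iu\sigma W_1+\sigma^2u^2/2}$. For adapted square-integrable $\varphi$, It\^o's product rule gives
\begin{equation}\label{eq:ibp}
\E\Bigl[\cE\int_0^1\varphi\,dW\Bigr]=iu\sigma\int_0^1\E[\cE\varphi_s]\,ds,\qquad
\E\Bigl[\cE\int_0^1\varphi\,dB\Bigr]=iu\sigma\rho\int_0^1\E[\cE\varphi_s]\,ds .
\end{equation}
The resonance is visible in the Gaussian integral
\[
E_s(\xi)=\E\bigl[\cE e^{i\xi(m_s+Z_s)}\bigr]=\exp\bigl(i\xi m_s-\xi u\sigma\rho\kappa_s-\tfrac12\xi^2G(s,s)\bigr).
\]
With $L=\frac12\gamma\rho^2\sigma^2u^2$ and $\xi_*=-u\sigma\rho\kappa_1/G(1,1)$, it becomes
\begin{equation}\label{eq:res}
E_s(y\xi_*)=e^{iy\xi_*m_s+L\phi(y,s)},\qquad \phi(y,s)=s-(ys^H-\sqrt s)^2 .
\end{equation}
Now $\phi(1,s)\le s$, $\phi(1,s)=s+O((1-s)^2)$ near $s=1$, and $\xi_*=O(\sqrt L)$. Substituting $s=1-s'/L$ and using \eqref{eq:M} and dominated convergence, we obtain
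\begin{equation}\label{eq:laplace}
\int_0^1E_s(\xi_*)\,ds=e^{i\xi_*m_1}\frac{e^L}{L}(1+o(1)),\qquad L\to\infty .
\end{equation}

Part (a) of the theorem follows from the next proposition, in which $f$ need not be positive.

\begin{proposition}\label{prop:smooth}
Let $A\ge1$ and suppose that $|f^{(n)}|\le A^{n+1}(n!)^q$ on $[v-1,v+1]$ for all $n\ge0$. There is $c>0$, depending only on $A$, $q$ and $H$, such that for small $T$ and real $|u|\le c\,\eps^{-1/(2q-1)}$, we have $\Phi(iu)\neq0$ and
\[
\log\Phi(iu)=\Lambda(iu)+O\bigl(\eps^3\bar u^5+\eps\sqrt T\,\bar u^2\bigr).
\]
\end{proposition}

\begin{proof}
Let $U=c_0\eps^{-1/(2q-1)}$. We will choose $K$ large and then $c_0\le c_0(K)<1$ small, and we take $T$ so small that $U\ge M\vee2$. Note that $\eps U\le\eps U^{2q-1}\le c_0$. In Steps 1--4, the constants $C$ and $c$ depend only on $A$, $q$ and $H$.

\emph{Step 1: real exponents.} Extend $f$ from $[v-1,v+1]$ as a continuous function that is constant on either side. By \eqref{eq:local}, this changes $\Phi(iu)$ by at most $Ce^{-K^2U^2}$. Now $f$ is bounded and Lipschitz, and $\Phi$ is entire. For real $z$, Girsanov's theorem with density $\exp(z\int F\,dW-\frac12z^2\int F^2ds)$ gives
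\begin{equation}\label{eq:girs}
\Phi(z)=\E\bigl[e^{\omega\Psi_f(\eps z,\eps(m+Z))}\bigr],\qquad \Psi_f(\zeta,y)=\frac12\int_0^1f(v+w_s)^2ds,
\end{equation}
where $w$ is the unique continuous solution of $w=y+\zeta\rho\,k*f(v+w)$. In particular, $|\Phi(z)|\le\Phi(\Re z)\le e^{CU^2}$ for complex $|z|\le U$.

\emph{Step 2: a holomorphic substitute for $\Psi_f$.} Let $n=\lceil K^2U^2\rceil$ and $\varrho=(eAn^{q-1})^{-1}$, and let $P$ be the Taylor polynomial of $f(v+\cdot)$ of degree $n-1$. For $0\le l\le3$ and complex $|y|\le\varrho$,
\[
|P^{(l)}(y)|\le\sum_{j<n}\frac{A^{l+j+1}((l+j)!)^q}{j!}\varrho^j\le A^4\sum_{j\ge0}(j+3)^{3q}e^{-j}\le C .
\]
For real $|y|\le\varrho$, Taylor's formula gives $|f(v+y)-P(y)|\le Ae^{-n}$. Moreover, $K\eps U/\varrho\le C_K\eps U^{2q-1}\le C_Kc_0$, which we can make as small as we wish.

Take complex $|\zeta|\le\eps U$ and a complex continuous path $y$ with $\|y\|\le\varrho/2$. The map $w\mapsto y+\zeta\rho\,k*P(w)$ sends $\{\|w\|\le\varrho\}$ into itself with Lipschitz constant $C\eps U\le\frac12$. Its fixed point $w$ is holomorphic in $(\zeta,y)$, and so is $\Psi(\zeta,y)=\frac12\int_0^1P(w_s)^2ds$. Differentiating the fixed point equation shows that $\Psi$ and its derivatives of order at most three are bounded by $C$. For real $(\zeta,y)$, the solution in Step 1 also satisfies $\|w\|\le\varrho$. Comparing the two equations gives
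\begin{equation}\label{eq:PsiPsi}
|\Psi_f(\zeta,y)-\Psi(\zeta,y)|\le Ce^{-n}.
\end{equation}

\emph{Step 3: the saddle point.} The derivative $D\Psi$ with respect to $y$ is a complex measure on $[0,1]$. For such a measure $\mu$, write $\langle\mu,y\rangle=\int y\,d\mu$ and $G\mu=\int G(\cdot,s)\mu(ds)$. For complex $|z|\le U$, consider the equation
\begin{equation}\label{eq:saddle}
\mu=\eps\omega\,D\Psi(\eps z,y^*),\qquad y^*=\eps(m+G\mu).
\end{equation}
On measures of total variation at most $U$, the right-hand side has total variation at most $C\eps U^2\le U$ and Lipschitz constant $C\eps^2U^2\le\frac12$. So \eqref{eq:saddle} has a solution that is holomorphic in $z$ and real for real $z$. On the event $\Omega_K=\{\|Z\|\le KU\}$, we have $\|y^*+\eps Z\|\le\varrho/2$. We may thus define
\begin{gather*}
S=\omega\Psi(\eps z,y^*)-\tfrac12\langle\mu,G\mu\rangle,\qquad
R=\omega\bigl[\Psi(\eps z,y^*+\eps Z)-\Psi(\eps z,y^*)\bigr]-\langle\mu,Z\rangle,\\
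\widetilde\Phi(z)=e^S\,\E[e^R\mathbf 1_{\Omega_K}] .
\end{gather*}
We have $|S|\le CU^2$, and \eqref{eq:saddle} gives $|R|\le C|\omega|\eps^2\|Z\|^2\le Cc_0^2\|Z\|^2$. By Fernique's theorem, $\widetilde\Phi$ is bounded by $e^{CU^2}$ on $\{|z|<U\}$, where it is also holomorphic.

\emph{Step 4: from real to imaginary exponents.} For real $z$, shift $Z$ by $G\mu$ in \eqref{eq:girs}. The Cameron--Martin formula yields
\[
\Phi(z)=\E\exp\bigl(\omega\Psi_f(\eps z,y^*+\eps Z)-\langle\mu,Z\rangle-\tfrac12\langle\mu,G\mu\rangle\bigr),
\]
and the integrand has $L^2$-norm at most $e^{CU^2}$. Restricting to $\Omega_K$ and replacing $\Psi_f$ by $\Psi$ turns this expression into $\widetilde\Phi(z)$. By \eqref{eq:PsiPsi} and the Cauchy--Schwarz inequality,
\[
|\Phi(z)-\widetilde\Phi(z)|\le e^{(C-cK^2)U^2},\qquad -U<z<U .
\]
Apply the two-constants theorem \cite[Section 4.3]{Ra} to $\Phi-\widetilde\Phi$ in the upper and lower halves of the disc $\{|z|<U\}$. The harmonic measure of the diameter is bounded below on $\{|z|\le U/2\}$ by an absolute constant. The last bound therefore holds on this smaller disc, with new constants $C$ and $c$. For $K$ large, we conclude that the original function $\Phi$ satisfies
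\[
\Phi(iu)=e^S\bigl(\E[e^R\mathbf 1_{\Omega_K}]+O(e^{-U^2})\bigr),\qquad |u|\le U/2 .
\]
For small $c_0$ and $T$, the bracket is within $\frac12$ of $1$. Since $e^{-U^2}=O(\eps^4)$, it follows that $\Phi(iu)\neq0$ and
\begin{equation}\label{eq:logPhi}
\log\Phi(iu)=S+\E[R\mathbf 1_{\Omega_K}]+O(\eps^4\bar u^4).
\end{equation}

\emph{Step 5: the coefficients.} Constants may now depend on $M$. Put $\tilde y=y+\zeta\rho\sigma\kappa$. To second order, $w=\tilde y+\zeta\rho f_1k*\tilde y$. Hence the second-order Taylor polynomial of $\Psi$ at the origin is
\[
\Psi_2(\zeta,y)=\frac{\sigma^2}2+\int_0^1\Bigl\{\sigma f_1\tilde y_s+\zeta\rho\sigma f_1^2(k*\tilde y)_s+\frac12(f_1^2+\sigma f_2)\tilde y_s^2\Bigr\}ds .
\]
Let $z=iu$ and recall that $\eps\bar u\le1$. From \eqref{eq:saddle}, we get first $\|y^*\|=O(\eps\bar u)$ and then $\mu=\eps\omega(\sigma f_1\,ds+O(\eps\bar u))$. Expanding $\Psi(\eps z,\eps m)$ around $y^*$ and using $\iint G=\int_0^1\kappa_s^2ds$, we find
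\begin{align*}
S&=\omega\Psi(\eps z,\eps m)+\tfrac12\langle\mu,G\mu\rangle+O(\eps^4\bar u^6)\\
&=\omega\Psi_2(\eps z,\eps m)+\frac12\eps^2\omega^2\sigma^2f_1^2\int_0^1\kappa_s^2\,ds+O(\eps^3\bar u^5),\\
\E[R\mathbf 1_{\Omega_K}]&=\frac12\eps^2\omega(f_1^2+\sigma f_2)\int_0^1G(s,s)\,ds+O(\eps^3\bar u^3).
\end{align*}
Insert these in \eqref{eq:logPhi} and replace $\omega$ by $z^2$ in every term except $\frac12\sigma^2\omega$. This costs $O(\eps\sqrt T\bar u^2)$ and produces $\Lambda(iu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gevrey}(b)]
Let $\mathbb B$ be the Banach space of smooth $g:\R\to\R$ with $g(0)=0$ and $|g|_{\mathbb B}=\sup_{n\ge0}(n!)^{-q}\sup_\R|g^{(n)}|<\infty$. For $g$ in the open unit ball, let $\Phi_g$ be the function \eqref{eq:Phi} with $f=1+g$, $v=0$ and $m=0$. Write $u=u_T$, fix $\delta\in(0,\gamma\rho^2)$ and put $\vartheta_T=e^{-(1-\delta)u^2/2}$. The sets
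\[
\mathcal C_j=\{g:|g|_{\mathbb B}<1,\ |\Phi_g(iu_T)|\le\vartheta_T\text{ for all }T\le1/j\}
\]
are closed in the open unit ball. We claim that they have empty interior. Suppose that $\mathcal C_j$ contains the closed ball with center $g_0$ and radius $\varrho>0$.

Let $Y_g=\int_0^1g(\eps Z_s)dW_s-\sqrt T\int_0^1(g+\frac12g^2)(\eps Z_s)ds$. If $|g|_{\mathbb B}\le1$, then $|g(\eps Z_s)|\le1\wedge\eps|Z_s|$. The BDG constant in $L^N$ for continuous martingales is $O(\sqrt N)$, and so is $\|Z_s\|_N$. Hence $\|Y_g\|_N\le C\eps N$ for $N\ge2$. It follows that the modulus of
\[
\Pi(g)=\sum_{l<N}\frac{(iu)^l}{l!}\E\bigl[e^{iuW_1}Y_g^l\bigr]
\]
differs from $|\Phi_g(iu)|$ by at most $(C\eps u)^N$. Since $\eps u\to0$ and $u\to\infty$, we can choose $N=o(u^2)$ so that this is at most $\vartheta_T$.

On every line in $\mathbb B$, the function $\Pi$ is a polynomial of degree at most $2N$. If a polynomial $\pi$ of degree at most $d$ is bounded by $1$ on $[-1,1]$, the inequalities of Chebyshev and Markov give $|\pi(y)|\le(2y)^d$ for $y\ge1$ and $|\pi'(0)|\le d^2$. For $|g|_{\mathbb B}\le1$, we have $|\Pi(g_0+y(g-g_0))|\le2\vartheta_T$ when $|y|\le\varrho/2$. The first inequality gives $|\Pi(g)|\le2\vartheta_T(4/\varrho)^{2N}$ on the whole unit ball. By the second, the derivative of $y\mapsto\Pi(yg)$ at $0$ is at most $\vartheta_Te^{o(u^2)}$ in modulus. By \eqref{eq:ibp}, this derivative equals $\omega e^{-u^2/2}\int_0^1\E[\cE g(\eps Z_s)]ds$, with $z=iu$ in $\omega$. It is linear in $g$, so uniformly in $g\in\mathbb B$,
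\begin{equation}\label{eq:linear}
\Bigl|\int_0^1\E[\cE g(\eps Z_s)]\,ds\Bigr|\le|g|_{\mathbb B}\,e^{\delta u^2/2+o(u^2)}.
\end{equation}

Now take $g(y)=\sin(\xi_*y/\eps)$. Since $0<E_s(-\xi_*)\le1$, it follows from \eqref{eq:laplace} that the left-hand side of \eqref{eq:linear} is $e^{\gamma\rho^2u^2/2+o(u^2)}$. On the other hand,
\[
|g|_{\mathbb B}=\sup_n\frac{|\xi_*/\eps|^n}{(n!)^q}\le\exp\bigl(q|\xi_*/\eps|^{1/q}\bigr)=e^{o(u^2)},
\]
because $\eps u^{2q-1}\to\infty$. This contradicts $\delta<\gamma\rho^2$ and proves the claim.

By Baire's theorem, a generic $g$ has $g'(0)\ne0$ and avoids $\mathcal C_j$ for all $j$ and all rational $\delta\in(0,\gamma\rho^2)$. As $\Re\Lambda(iu_T)=-\frac12u_T^2+o(u_T^2)$, the function $f=1+g$ has the stated property.
\end{proof}

\section{Proof of Theorem~\ref{thm:holder}}\label{sec:pf2}

Let $p=\lfloor\beta\rfloor$ and let $P$ now be the Taylor polynomial of $f(v+\cdot)$ of degree $p$. By \eqref{eq:local}, we may assume that $|f(v+y)-P(y)|\le C|y|^\beta$ for all $y\in\R$. The function $f_{\beta,b}$ needs no modification for this. Write
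\[
F_s=\sigma+\pi_s+g_s,\qquad \sigma+\pi_s=P\bigl(\eps(m_s+Z_s)\bigr),\qquad
D(u)=-u^2\sigma\int_0^1\E[\cE g_s]\,ds .
\]
At $u=u_T(\theta)$, we have $e^L=\eps^{-\theta}$. Part (a) is therefore contained in the next proposition.

\begin{proposition}\label{prop:holder}
Let $0<\theta<\bar\theta$ and $C_0\ge1$. There is $\delta_0>0$ such that, uniformly in $u$ with $e^L\le C_0\eps^{-\theta}$, we have $D(u)=O(\eps^{\beta-\theta})$ and
\[
Q_{t,T}(u)=1+D(u)+O\bigl(\eps^{\beta-\theta+\delta_0}+(\eps^3+\eps\sqrt T)\ell^{5/2}\bigr).
\]
\end{proposition}

\begin{proof}
The squared correlation of $W_1$ and $Z_s$ is $\gamma\rho^2s$, so $|\E[\cE\mid Z_s]|=e^{Ls}$. Since $g_s$ is a function of $Z_s$ with $\|g_s\|_1\le C\eps^\beta$,
\begin{equation}\label{eq:Dbound}
|D(u)|\le Cu^2\eps^\beta\int_0^1e^{Ls}ds\le C\eps^\beta e^L .
\end{equation}

Decompose $X=\sigma W_1-\frac12\sqrt T\sigma^2+X'+X''$, where
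\begin{align*}
X'&=\int_0^1\pi_s\,dW_s-\frac{\sqrt T}2\int_0^1\pi_s(2\sigma+\pi_s)\,ds,\\
X''&=\int_0^1g_s\,dW_s-\frac{\sqrt T}2\int_0^1g_s(2\sigma+2\pi_s+g_s)\,ds .
\end{align*}
In every $L^l$ with $l<\infty$, these variables are $O(\eps)$ and $O(\eps^\beta)$, respectively. Also, $X'$ lies in the sum of the Wiener chaoses of order at most $2p$. Fix an integer $N>\beta+1+\theta/(\gamma\rho^2)$. Since $e^{\sigma^2u^2/2}\le C\eps^{-\theta/(\gamma\rho^2)}$ and $u=O(\sqrt\ell)$, expanding $e^{iu(X'+X'')}$ gives
\begin{equation}\label{eq:Djn}
e^{-\sigma^2\omega/2}\Phi(iu)=\sum_{j+n<N}D_{j,n}+O(\eps^\beta),\qquad
D_{j,n}=\frac{(iu)^{j+n}}{j!\,n!}\E\bigl[\cE(X')^j(X'')^n\bigr].
\end{equation}
Let $\Phi_P$ be defined like $\Phi$, with $P$ in place of $f(v+\cdot)$. The same expansion shows that the terms with $n=0$ add up to $e^{-\sigma^2\omega/2}\Phi_P(iu)+O(\eps^\beta)$. By \eqref{eq:ibp} and the argument for \eqref{eq:Dbound}, we also have $D_{0,1}=D(u)+O(\sqrt{T\ell}\,\eps^{\beta-\theta})$.

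For the other terms, divide $[0,1]$ into intervals $I$ of equal length $h$ and split $X''=\sum_IX''_I$ accordingly. As a limit of Riemann sums, $X''_I$ is measurable with respect to $(Z_s)_{s\in I}$ and the increments of $W$ within $I$. Thus $(X'')^n$ is a sum of $h^{-n}$ products. Each has $L^2$-norm $O(\eps^{n\beta})$ and is measurable with respect to a Gaussian space of the type in Lemma~\ref{lem:cap}. Given $\delta>0$, choose $h$ small but independent of $T$. Lemmas~\ref{lem:cap} and \ref{lem:osc} then give, for $1\le n<N$,
\[
|D_{j,n}|\le C\eps^{\,j+e_n-\delta},\qquad e_n=n\beta-\frac{n\theta}{1+(n-1)\alpha\gamma}.
\]
Here $e_1=\beta-\theta$ and $\alpha\gamma=4H/(1+2H)<1$. For $n\ge2$,
\[
e_n-e_1=(n-1)\Bigl[\beta-\frac{\theta(1-\alpha\gamma)}{1+(n-1)\alpha\gamma}\Bigr]\ge\beta-\theta\,\frac{1-2H}{1+6H}>0,
\]
because $\theta<\bar\theta$. Hence all terms with $n\ge1$ and $(j,n)\ne(0,1)$ are $O(\eps^{\beta-\theta+\delta_0})$ for some $\delta_0\in(0,\theta\wedge\frac12)$. We have shown that
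\[
\Phi(iu)=\Phi_P(iu)+e^{\sigma^2\omega/2}\bigl(D(u)+O(\eps^{\beta-\theta+\delta_0})\bigr).
\]
It remains to divide by $e^{\Lambda(iu)}=e^{\sigma^2\omega/2}(1+O(\eps\ell^2))$ and to apply Proposition~\ref{prop:smooth} with $q=1$ to $\Phi_P$.
\end{proof}

\begin{lemma}\label{lem:weier}
Let $f=f_{\beta,b}$, $a_j=j^{-2}b^{-j\beta}$ and $\varsigma=-\operatorname{sgn}\rho$. Suppose that $T\to0$ and that $u>0$ and the integer $n$ vary so that $e^L\asymp\eps^{-\theta}$, with $\theta>0$, and $\eps b^n=|\xi_*|$. Then
\[
D(u)=\frac{i\varsigma}{\gamma\rho^2\sigma}\,e^{i\varsigma b^n(v+\eps m_1)}\,a_ne^L\,(1+o(1)).
\]
\end{lemma}

\begin{proof}
Let $\xi_j=\eps b^j$ and let $E_s^p$ be the Taylor polynomial of $E_s$ of degree $p$ at $0$. Since $\sum_ja_jb^{jp}<\infty$, we may take expectations term by term:
\[
\E[\cE g_s]=\sum_{j\ge1}\sum_{\pm}\frac{\pm a_j}{2i}\,e^{\pm ib^jv}\,(E_s-E_s^p)(\pm\xi_j).
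\]
The entire function $E_s$ is bounded by $C$ on the disc $\{|\xi|\le2/u\}$. By Cauchy's estimates, $|(E_s-E_s^p)(\xi)|\le C|u\xi|^{p+1}$ for $|\xi|\le1/u$ and $|E^p_s(\xi)|\le C|u\xi|^p$ for $|\xi|>1/u$. Both bounds are at most $C|u\xi|^\beta$, and $\sum_ja_j(u\xi_j)^\beta\le2(u\eps)^\beta$. Up to an error $O((u\eps)^\beta)$, only the terms $E_s(\pm\xi_j)$ with $\xi_j>1/u$ remain, and their weights satisfy $a_j\le j^{-2}(u\eps)^\beta$.

The numbers $\pm\xi_j$ have the form $y\xi_*$ with $|y|=b^{j-n}$. Exactly one of them, $\varsigma\xi_n$, has $y=1$. For all others $|y-1|\ge1-1/b$, and then \eqref{eq:res} gives $\phi(y,s)\le1-c$ for all $s\in[0,1]$ and some $c\in(0,1)$. Consequently,
\[
\int_0^1\E[\cE g_s]\,ds=\frac{\varsigma a_n}{2i}e^{i\varsigma b^nv}\int_0^1E_s(\xi_*)\,ds+O\bigl((u\eps)^\beta e^{(1-c)L}\bigr).
\]
The error is negligible because $a_n\asymp\eps^\beta\ell^{-2-\beta/2}$ and $e^{-cL}\asymp\eps^{c\theta}$. Now use \eqref{eq:laplace} and $u^2\sigma/(2L)=1/(\gamma\rho^2\sigma)$.
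\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}(b)]
At $u=u_T(\theta)$, we have $|\xi_*|=2H\Gamma(\alpha)\sqrt{\theta\ell}$. The definition of $T_n$ in \eqref{eq:weier} thus says that $\eps b^n=|\xi_*|$, and Lemma~\ref{lem:weier} gives $|D(u)|\asymp\eps^{\beta-\theta}\ell^{-2-\beta/2}$ with the stated constant. Since $\beta-\theta\le2$ and $H<\frac12$, the error in Proposition~\ref{prop:holder} is $o(|D(u)|)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stoch}}\label{sec:pf3}

Without Assumption~\ref{ass:B}, we still have $\cL_{t,T}(u)=e^{T\psi(u/\sqrt T)}\E_t[e^{iuX}]$ with $X$ as in \eqref{eq:Phi}, but now
\[
F_s=f\bigl(v_t+\eps(m_s+\eta_tZ_s+\Delta_s)\bigr),\qquad \Delta_s=\int_0^sk(s-s')(\eta_{t+s'T}-\eta_t)\,dB_{s'} .
\]

\begin{proof}[Proof of (a)]
Assumption~\ref{ass:A} gives $\|\Delta_s\|_2\le C\eps$. Since $f$, $f'$ and $f''$ are bounded, $X$ differs from $\sigma W_1+X'$ by $O(\eps^2)$ in $L^1$, where
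\[
X'=-\frac12\sqrt T\sigma^2+\eps f_1\int_0^1(m_s+\eta_tZ_s)\,dW_s .
\]
Conditionally on $\cF_t$, the variable $X'$ lies in the chaoses of order at most two and has $L^2$-norm $O_p(\eps)$. Expand $e^{iuX'}$ to first order and apply Lemma~\ref{lem:osc} with $\cH=\{0\}$. Uniformly in $u$,
\[
\E_t[e^{iuX}]=e^{-\sigma^2u^2/2}\bigl(1+O_p(\eps\bar u^3)\bigr)+O_p(\eps^2\bar u^2).
\]
For $|u|\le u_T$ we have $e^{-\sigma^2u^2/2}\ge T^{\lambda/2}$, and $\lambda/2<2H$. The claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $d\in(2H,1)$ with $2H+d<\lambda$. The function $w(y)=\sum_{j\ge1}2^{-jd}\cos(2^jy)$ is H\"older of order $d$, and $|w|\le w(0)$. In the original time scale, let $\eta_s=2w(0)+w(W_s)$. This process is bounded, positive and H\"older of order $d/2>H$ in every $L^l$ with $l<\infty$. In particular, $\|\Delta_s\|_4\le CT^{d/2}$.

Let $X^0$ be $X$ with $\Delta$ replaced by $0$, and write $u=u_T$. In $L^2$, we have $X^0=\sigma W_1+O(\eps)$ and $X-X^0=\eps\int_0^1\Delta\,dW+O(\eps^2T^{d/2})$. Proposition~\ref{prop:smooth}, applied to $f(\eta_0\,\cdot)$, gives $\E[e^{iuX^0}]=O(T^{\lambda/2})$. Using both identities in \eqref{eq:ibp}, we obtain
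\[
\cL_{0,T}(u)=(iu)^3\eps\sigma^2\rho\int_0^1\kappa_{1-s}\,\E\bigl[e^{iu\sigma W_1}w(\sqrt TW_s)\bigr]ds+O\bigl(T^{\lambda/2}+\ell\,\eps^2T^{d/2}\bigr).
\]
The contribution of the constant $w(0)$, which is $O(u^3\eps T^{\lambda/2})$, has been absorbed into the error. Every mode of $w$ contributes positively to the integral, since
\[
\E\bigl[e^{iu\sigma W_1}\cos(\xi W_s)\bigr]=\tfrac12e^{-\sigma^2u^2(1-s)/2}\bigl(e^{-(\sigma u-\xi)^2s/2}+e^{-(\sigma u+\xi)^2s/2}\bigr).
\]
Let $T\to0$ along the solutions of $2^n\sqrt T=\sigma u_T$. The $n$th mode alone contributes at least
\[
2^{-nd-1}\int_0^1\kappa_se^{-\sigma^2u^2s/2}ds=T^{d/2+o(1)}.
\]
Hence $|\cL_{0,T}(u_T)|\ge T^{H+d/2+o(1)}$ along this sequence. The limit inferior in the statement is therefore at most $\sigma^2(2H+d)/\lambda<\sigma^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:appl}}\label{sec:pf4}

For $1\le u\le1/\eps$, it follows from \eqref{eq:Lambda} and Assumption~\ref{ass:A} that
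\begin{equation}\label{eq:reim}
\begin{split}
\Re\Lambda(iu)&=-\tfrac12\sigma^2u^2+O_p(\eps u^2+\eps^2u^4),\qquad |T\psi(u/\sqrt T)|\le CT^{1-r/2}u^r,\\
\Im\Lambda(iu)&=-\frac{\rho\sigma^2f_1}{\Gamma(H+\frac52)}\,\eps u^3+O_p(\sqrt Tu+\eps^2u^3).
\end{split}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Let $u=u_T(\theta)$. By \eqref{eq:reim}, $V_{t,T}(u)=\sigma^2-2u^{-2}\log|Q_{t,T}(u)|+o_p(1)$. Since $2H\ell/u^2=\gamma\rho^2\sigma^2/\theta$, part (a) follows from Theorem~\ref{thm:holder}.

For part (b), Proposition~\ref{prop:holder} applies at both tenors $T$ and $\tau T$. If $\theta<\beta-1$, it gives $\log Q=o_p(\eps)$ at both, and consistency follows from \eqref{eq:reim}.

Now let $\beta-1<\theta<\beta$, $t=0$, $b=\tau^H$ and $T=T_n$. Then $Q$ tends to $1$ uniformly on $[0,u]$, and $|D(u)|=\eps^{\beta-\theta+o(1)}$ dominates $\Im\Lambda(iu)$. Passing from $T$ to $\tau T$ multiplies $\eps$ by $b$ and leaves $L$ and $\xi_*$ unchanged. So Lemma~\ref{lem:weier} applies with index $n$ at the first tenor and $n-1$ at the second. As $v=0$ and $m=0$, its leading term is purely imaginary. The ratio of the two arguments is therefore $(1+o(1))a_{n-1}/a_n$, which tends to $b^\beta=\tau^{\beta H}$.
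\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gevrey}]
Let $u=T^{-a}$. By \eqref{eq:gevrey} and \eqref{eq:reim}, and because $r\ge1$,
\[
\arg\cL_{t,T}(u)=-\frac{\rho\sigma^2f_1}{\Gamma(H+\frac52)}\,\eps u^3\Bigl[1+O_p\bigl(\eps+\eps^2u^2+T^{1-r/2-H}u^{r-3}\bigr)\Bigr]
\]
on $\{f_1\ne0\}$. The same holds at $\tau T$. If $1-r/2-H+(3-r)a>0$, the errors tend to zero, and taking the ratio gives the bound. As $a\uparrow H$, this exponent tends to $(1-r/2)(1+2H)>0$, which proves the last claim. If the exponent is not positive, the bound carries no information and is to be read with $H_{t,T}$ truncated to $[0,1]$, in which case it is trivial.
\end{proof}

\appendix
\section*{Appendix: Three Gaussian lemmas}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

The first lemma rests on a sign pattern of inverse covariance matrices. Eisenbaum \cite{Ei} used the same pattern to show that the square of fractional Brownian motion with $H<\frac12$ is infinitely divisible. We give a direct proof of the version that we need.

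\begin{lemma}\label{lem:pos}
Let $0<s_1<\dots<s_d\le1$ and write $\E[B_1\mid Z_{s_1},\dots,Z_{s_d}]=\sum_jc_jZ_{s_j}$. Then $c_j\ge0$ for all $j$, and $\sum_jc_j\le\Gamma(\alpha)$.
\end{lemma}

\begin{proof}
Write $(1-y)^{-\alpha}=\sum_{n\ge0}k_ny^n$ and $(1-y)^\alpha=1-\sum_{n\ge1}p_ny^n$. Then $k_n\sim n^{\alpha-1}/\Gamma(\alpha)$. Since $0<\alpha<1$, the $p_n$ are positive, decreasing and sum to one. Let $\mathsf K$ be the lower triangular $N\times N$ matrix with entries $k_{i-j}$. Its inverse has ones on the diagonal and entries $-p_{i-j}$ below it.

Let $\xi$ be standard normal in $\R^N$ and put $\zeta=\mathsf K\xi$. The inverse covariance matrix $\mathsf P=(\mathsf K^{-1})^\top\mathsf K^{-1}$ of $\zeta$ satisfies
\[
\mathsf P_{ij}=-p_{j-i}+\sum_{l=j+1}^Np_{l-i}\,p_{l-j}\le0,\qquad i<j .
\]
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So for every index set $S$, the regression $\E[\zeta_{S^c}\mid\zeta_S]=-(\mathsf P_{S^cS^c})^{-1}\mathsf P_{S^cS}\,\zeta_S$ has nonnegative coefficients. Moreover, $\sum_i\xi_i=\sum_j(1-\sum_{l=1}^{N-j}p_l)\zeta_j$ is a nonnegative combination of the $\zeta_j$. Hence $\E[\sum_i\xi_i\mid\zeta_S]$ has nonnegative coefficients.

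Take $S=\{\lfloor Ns_j\rfloor:j\le d\}$ and let $N\to\infty$. The covariance matrix of $(N^{-1/2}\sum_i\xi_i,N^{-H}\zeta_S)$ converges to that of $(B_1,Z_{s_1},\dots,Z_{s_d})$. The matrix $(G(s_i,s_j))$ is invertible, because the functions $k(s_j-\cdot)$ are linearly independent. The regression coefficients therefore converge, and $c_j\ge0$.

Finally, since $k$ decreases on $(0,\infty)$,
\begin{equation}\label{eq:Glow}
G(s,s')\ge\kappa_s\,k(s'),\qquad 0<s\le s'.
\end{equation}
Thus $\kappa_{s_1}=\sum_jc_jG(s_1,s_j)\ge\kappa_{s_1}k(1)\sum_jc_j$, which is the second claim.
\end{proof}

The second lemma bounds the variance of $W_1$ that can be explained by observing $n$ short time intervals. We write $\Pi_\cH$ for the orthogonal projection onto a closed subspace $\cH$ of the first Wiener chaos.

\begin{lemma}\label{lem:cap}
Fix $n\ge1$. Let $\mathcal I\subset[0,1]$ be a union of $n$ intervals of length $h$, and let $\cH$ be the closed linear span of $Z_s$, $s\in\mathcal I$, and of $\int_{\mathcal I}\varphi\,dW$, $\varphi\in L^2[0,1]$. Then, uniformly in $\mathcal I$,
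\[
\|\Pi_\cH W_1\|_2^2\le\frac{n\gamma\rho^2}{1+(n-1)\alpha\gamma}+o(1),\qquad h\to0 .
\]
\end{lemma}

\begin{proof}
The function $\mathsf N(s,s')=\kappa_s\kappa_{s'}/G(s,s')$ is continuous on $(0,1]^2$ and equals $\gamma s$ on the diagonal. By \eqref{eq:Glow}, it is at most $(s\vee s')/\alpha$. Hence $\gamma_h=\sup_{|s-s'|\le h}\mathsf N(s,s')$ satisfies $\gamma_h\le1/\alpha$ and $\gamma_h\to\gamma$.

Take finitely many points $s_j\in\mathcal I\setminus\{0\}$ and let $Y^*=\sum_jc_jZ_{s_j}$ be as in Lemma~\ref{lem:pos}. Its variance is $\mathcal V=\E[B_1Y^*]=\sum_jc_j\kappa_{s_j}$. Assign each point to one interval that contains it, and let $\mathcal V_l$ be the part of this sum that belongs to the $l$th interval. Since all $c_j\ge0$,
\[
\mathcal V=\sum_{i,j}\frac{c_i\kappa_{s_i}\,c_j\kappa_{s_j}}{\mathsf N(s_i,s_j)}
\ge\alpha\mathcal V^2+\Bigl(\frac1{\gamma_h}-\alpha\Bigr)\sum_{l=1}^n\mathcal V_l^2
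\ge\mathcal V^2\,\frac{1+(n-1)\alpha\gamma_h}{n\gamma_h}.
\]
So $\mathcal V\le n\gamma_h/(1+(n-1)\alpha\gamma_h)$.

Now let $Y=Y_1+Y_2$ have unit variance, where $Y_1$ is a linear combination of the $Z_{s_j}$ and $Y_2=\int_{\mathcal I}\varphi\,dW$. The correlation of $Y_1$ and $Y_2$ is at most $|\rho|$ in modulus, so $\|Y_2\|_2^2\le1/(1-\rho^2)$. Since $\E[W_1Y_1]=\rho\E[B_1Y_1]=\rho\E[Y^*Y_1]$,
\[
\E[W_1Y]=\rho\E[Y^*Y]+\E[W_1Y_2]-\rho\sum_jc_j\E[Z_{s_j}Y_2].
\]
We have $|\E[W_1Y_2]|\le(nh)^{1/2}\|Y_2\|_2$ and $|\E[Z_sY_2]|\le\|k\|_{L^2(0,nh)}\|Y_2\|_2$. With $\sum_jc_j\le\Gamma(\alpha)$, this gives $|\E[W_1Y]|\le|\rho|\mathcal V^{1/2}+C(nh)^H$ for $nh\le1$. Such variables $Y$ are dense in the unit sphere of $\cH$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $\cH$ be a closed subspace of the first Wiener chaos and let $Y\in L^2$ be measurable with respect to the $\sigma$-field generated by $\cH$. Let $\Theta$ lie in the sum of the chaoses of order at most $d$. Then for all real $y$,
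\[
\bigl|\E[e^{iyW_1}\Theta Y]\bigr|\le(d+1)(1+|y|)^d\exp\Bigl(-\frac{y^2}2\bigl(1-\|\Pi_\cH W_1\|_2^2\bigr)\Bigr)\|\Theta\|_2\|Y\|_2 .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $W_1\in\cH$. Otherwise $W_1=\Pi_\cH W_1+c\,\xi$, where $\xi$ is standard normal and orthogonal to $\cH$, and $c^2=1-\|\Pi_\cH W_1\|_2^2$. Expand $\Theta=\sum_{j\le d}h_j(\xi)\Theta_j$ in orthonormal Hermite polynomials. The $\Theta_j$ are measurable with respect to the orthogonal complement of $\xi$ in the first chaos, and $\|\Theta_j\|_2\le\|\Theta\|_2$. Thus $\xi$ is independent of $(\Pi_\cH W_1,\Theta_j,Y)$. The bound follows from $\E[e^{iyc\xi}h_j(\xi)]=(iyc)^je^{-y^2c^2/2}/\sqrt{j!}$ and the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
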